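# FINITE CONVERGENCE OF TRACE-OPTIMIZATION WITH REGULAR CONSTRAINTS AND NONDEGENERATE MATRIX MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tracial Lasserre scheme of Klep and Povh converges for archimedean constraints, and it is exact if a flat solution happens to be found. We prove that it is exact at a finite level, and that their randomized algorithm does find a flat solution, under three further assumptions. The constraints admit a global inward-pointing polynomial vector field. The minimizers over all tracial von Neumann algebras come from finitely many matrix tuples. Nondegeneracy, strict complementarity and second order sufficiency hold at the direct sum of these tuples. An example shows that the first assumption, which is not needed for commuting variables, cannot be dropped.

On the noncommutative ball, polydisc and TV screens, the same conclusions hold for almost every objective of degree at most $2d$ whose tracial minimum is attained at a matrix tuple with a $\delta$-flat Hankel matrix of order $d$. Here $2\delta$ is the degree of the constraints. The main tool is a local-global principle for trace-positive polynomials.

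## 1. Introduction

Trace inequalities valid in every dimension are a central topic of free real algebraic geometry. They are tied to Connes' embedding problem [KS08] and to the tracial moment problem [BK12], and they can be found by semidefinite programming (SDP).

Klep and Povh [KP16] constructed a sequence of SDPs whose values converge to the smallest trace of a noncommutative (nc) polynomial under archimedean constraints [KP16, Corollary 5.2]. The convergence need not be finite, but it is finite if an optimal solution is flat [KP16, Example 5.3, Proposition 6.1]. For *eigenvalue* optimization on the nc ball and polydisc they proved that a randomization step always produces a flat solution [KP16, Theorem 3.1]. For the *trace* they observed such behavior numerically and left it unexplained.

For commuting variables, Nie [Nie14] derived finite convergence from the classical optimality conditions, using results of Scheiderer [Sch05] and Marshall [Mar06]. Huang and Nie [HN25] extended this to matrix constraints in commuting variables. First order conditions for nc eigenvalue problems are studied in [AKG+23]. We know of no earlier tracial counterpart of Nie's theorem. Any guarantee of flatness needs an assumption on the minimizers, because the minimum over von Neumann algebras can lie strictly below the infimum over matrices [JNV+20]; see [Wan26] for explicit polynomials.

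**1.1. Contribution and reader's guide.** We give conditions on the optimization problem which guarantee that the tracial scheme is exact at a finite level and that Algorithm 2 of [KP16] finds a flat solution. The constraints are assumed to be archimedean and *regular* (Definition 2.1). The nc ball, polydisc and TV screens are examples.

The main result is Theorem 5.1. It applies when all minimizers come from finitely many matrix tuples and the classical optimality conditions hold at their direct sum. Example 5.3 shows that it fails without regularity. For the three families just named, Theorem 6.1 removes the optimality conditions for almost every objective of degree at most $2d$. It only requires one matrix minimizer with a $\delta$-flat Hankel matrix of order $d$.

Both theorems rest on the local-global principle of Section 3. Section 4 converts the resulting certificates into flat solutions. We do not bound the level at which exactness occurs.

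## 2. Preliminaries

**2.1. Notation.** Let $\mathcal A=\mathbb C\langle X\rangle$ be the free $*$-algebra on hermitian variables $X=(X_1,\dots,X_n)$, and let $\mathcal A_t$ consist of the polynomials of degree at most $t$. We write $p\sim q$ if $p-q$ is a sum of commutators. The matrix trace is $\operatorname{Tr}$, and $\operatorname{tr}$ is the normalized trace.

Throughout, $f\in\operatorname{Sym}\mathbb R\langle X\rangle$ and $S=\{g_1,\dots,g_r\}\subseteq\operatorname{Sym}\mathbb R\langle X\rangle$. Put $\delta=\max_j\{1,\lceil\deg g_j/2\rceil\}$. The cone $M_{S,s}$ consists of the sums of terms $w^*gw$ of degree at most $2s$ with $g\in S\cup\{1\}$. The cone $\Theta^2_{S,s}$ consists of the hermitian $p$ with $p\sim\sigma$ for some $\sigma\in M_{S,s}$. Their unions over $s$ are $M_S$ and $\Theta_S^2$.

**We always assume that $M_S$ is archimedean**, so for each $a\in\mathcal A$ there is $C>0$ with $C-a^*a\in M_S$.

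Complex coefficients are only a convenience. Averaging a certificate for a real polynomial with its complex conjugate replaces $(a+ib)^*g(a+ib)$ by $a^*ga+b^*gb$.

**2.2. The tracial relaxation scheme.** A tuple $Y$ of bounded self-adjoint operators is *feasible* if all $g_j(Y)\succeq0$. Let $\mathcal T_S$ be the weak\* compact convex set of unital tracial functionals on $\mathcal A$ that are nonnegative on $M_S$. By the Gelfand-Naimark-Segal (GNS) construction, these are the traces of feasible tuples in finite von Neumann algebras. Hence
$$f_{\min}:=\min_{\tau\in\mathcal T_S}\tau(f)$$
is the number $f_\star^{\mathrm{II}_1}$ of [KP16]. A feasible matrix tuple $A$ is a *minimizer* if $\operatorname{tr}f(A)=f_{\min}$.

The relaxation of level $s$ is $f^{(s)}_{\Theta^2}=\sup\{\lambda\mid f-\lambda\in\Theta^2_{S,s}\}$. Its dual $(\mathrm D_s)$ minimizes $L(f)$ over the unital symmetric tracial functionals $L:\mathbb R\langle X\rangle_{2s}\to\mathbb R$ that are nonnegative on the real polynomials in $M_{S,s}$. We extend such $L$ complex linearly; they are then nonnegative on all of $M_{S,s}$. The Hankel matrix of $L$ is $H_L=(L(u^*w))_{|u|,|w|\le s}$. We call $L$ *$\delta$-flat* if the corner indexed by words of length at most $s-\delta$ has the same rank as $H_L$.

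Algorithm 2 of [KP16] computes an optimal $L$ for increasing $s$. If $L$ is not $\delta$-flat, it draws a matrix $R\succ0$ and solves
$$\min\{\langle H_{L'},R\rangle\mid L'\text{ feasible for }(\mathrm D_s),\ L'=L\text{ in degrees}\le2(s-\delta)\}.\tag{$\mathrm R_s$}$$
It stops as soon as it meets a $\delta$-flat functional.

**2.3. Regular constraints.** Let $Dp(Y)[h]$ be the coefficient of $t$ in $p(Y+th)$. The following is a global condition of Mangasarian-Fromovitz type, cf. [AKG+23, §4.2.2].

**Definition 2.1.** The set $S$ is *regular* if there are hermitian polynomials $v=(v_1,\dots,v_n)$ and $c>0$ with
$$Dg_j(X)[v]+cg_j-1\in M_S\qquad(j=1,\dots,r).\tag1$$

If each $1-g_j$ is homogeneous of degree $m_j\ge1$, take $v=-X$ and $c=\max m_j$. The polynomial in (1) is then $(m_j-1)+(c-m_j)g_j$. Thus the *TV screens* $\{1-\sum_iX_i^{2m}\}$, including the *ball* ($m=1$), are regular. So are the *polydisc* $\{1-X_i^2\}_i$ and its linear description $\{1\pm X_i\}_i$.

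**Lemma 2.2.** *Let $S$ be regular and $C_0>0$. For all sufficiently small $\eta>0$ the following holds. If $Y$ is a self-adjoint tuple with $\|Y_i\|\le C_0$ and $g_j(Y)\succeq-\eta$ for all $i,j$, then $Y+2\eta v(Y)$ is feasible.*

*Proof.* Each fixed element of $M_S$ is $\succeq-O(\eta)$ at $Y$. By (1), for $t=2\eta$,
$$g_j(Y+tv(Y))\succeq(1-ct)g_j(Y)+t-O(\eta^2)\succeq\eta-O(\eta^2).$$
The constants depend only on $C_0$ and the data in (1). ∎

**2.4. The ideal of a matrix tuple.** A tuple $A=A^1\oplus A^2\oplus\cdots$ of hermitian $k\times k$ matrices is *reduced* if its *blocks* $A^i$ are irreducible over $\mathbb C$ and pairwise inequivalent. Put
$$I=\{p\in\mathcal A\mid p(A)=0\},\qquad B=\{p(A)\mid p\in\mathcal A\}\cong\mathcal A/I.$$
Then $B\subseteq M_k=M_k(\mathbb C)$ is the full block diagonal algebra.

The *length* $\ell$ of a matrix tuple is the least number such that the words of length at most $\ell$ span its algebra. Its tracial Hankel matrix of order $d$ is therefore $\delta$-flat exactly when $\ell\le d-\delta$. Fix a basis $b_1,\dots,b_N$ of $I\cap\mathcal A_{\ell+1}$ and set
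$$\Delta=\Delta_A=\sum_ab_a^*b_a.$$

Derivatives without a base point are taken at $A$:
$$p(A+th)=p(A)+tDp[h]+t^2p^{[2]}(h)+O(t^3).$$
Gradients and Hessians of $\operatorname{Tr}p$ refer to the real space of hermitian $k\times k$ tuples. In this space, $\mathcal O=\{([z,A_i])_i\mid z^*=-z\}$ is the tangent space of the unitary orbit of $A$.

**Lemma 2.3.** *Let $A$ be reduced.*

(a) *For $t\ge\ell+1$, the space $I\cap\mathcal A_t$ is spanned by the $wb_a$ with $w$ a word of length at most $t-\ell-1$. In particular, the $b_a$ generate $I$ as a left ideal.*

(b) *For each hermitian $q\in I^2$ there is $C$ with $C\Delta\pm q\in M_S$.*

(c) *Every nonzero $B$-bimodule has a nonzero bimodule map to $M_k$.*

(d) *Every bimodule map $\theta:I/I^2\to M_k$ is of the form $x\mapsto Dx[h]$ with $h\in M_k^n$. For hermitian $h$, this map is zero if and only if $h\in\mathcal O$.*

(e) *If $\operatorname{Tr}p(A^i)=0$ for all blocks and $\operatorname{Tr}p$ has zero gradient at $A$, then $p\sim q$ for some $q\in I^2$.*

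*Proof.* (a) Modulo the span of the $b_a$, the last $\ell+1$ letters of a word can be replaced by a polynomial of degree at most $\ell$. Repeat this until the degree is at most $\ell$.

(b) We have $x^*x+y^*y\pm(x^*y+y^*x)\in M_S$, so it suffices to dominate $x^*x$ for $x=\sum_ac_ab_a$. It is dominated by $N\sum_ab_a^*c_a^*c_ab_a$, and archimedeanity finishes the proof.

(c) The algebra $B\otimes B^{\rm op}$ is semisimple, and each of its simple modules occurs as a rectangular block of $M_k$.

(d) By (a), $\mathcal A/I^2$ is finite-dimensional. Wedderburn's principal theorem gives a unital homomorphism $\pi:B\to\mathcal A/I^2$ splitting the quotient map. Then $\mathrm dp=p-\pi(p(A))$ is a derivation $\mathcal A\to I/I^2$, and $\mathrm dx=x$ for $x\in I$. A derivation is determined by its values on the variables, so $\theta(\mathrm dp)=Dp[h]$ with $h_i=\theta(\mathrm dX_i)$.

The derivation $p\mapsto Dp[h]$ vanishes on $I$ exactly when it factors through $B$, that is, when it is inner. If $h=[z,A]$ is hermitian, $z$ may be replaced by its skew-hermitian part.

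(e) Let $L$ be a linear functional vanishing on $I^2$ and on commutators. We must show $L(p)=0$. Since $L\circ\pi$ is a trace on $B$, it vanishes at $p(A)$. The formula $\operatorname{Tr}(\theta(x)b)=L(xb)$, $b\in B$, defines a bimodule map $\theta:I/I^2\to B$. Thus $L(p)=L(\mathrm dp)=\operatorname{Tr}\theta(\mathrm dp)=\operatorname{Tr}Dp[h]=0$. ∎

By (a) and the Cauchy-Schwarz inequality, any $\tau\in\mathcal T_S$ with $\tau(\Delta)=0$ vanishes on $I$. It is then a convex combination of the *block traces* $p\mapsto\operatorname{tr}p(A^i)$. By (d), the form $\operatorname{Tr}\Delta^{[2]}(h)=\sum_a\|Db_a[h]\|_F^2$ vanishes exactly on $\mathcal O$.

**2.5. Optimality conditions.** We use the standard conditions of nonlinear SDP [Sha97, HN25] at the single matrix size $k$, modulo unitary conjugation. Let $A$ be reduced and feasible. Let $P_j$ be the projection onto $\ker g_j(A)$ and $G_j$ the Moore-Penrose inverse of $g_j(A)$.

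A *multiplier* for $f$ at $A$ is a tuple of matrices $\Lambda_j\succeq0$ with $\Lambda_jg_j(A)=0$ and $\operatorname{Tr}Df[h]=\sum_j\operatorname{Tr}(\Lambda_jDg_j[h])$ for all $h$. With $h$ and $\mu$ ranging over hermitian tuples, put
$$\begin{aligned}
\mathcal C&=\{h\mid P_jDg_j[h]P_j=0\text{ for all }j\},\\
\mathcal Z&=\Big\{\mu\ \Big|\ \mu_j=P_j\mu_jP_j,\ \sum\nolimits_j\operatorname{Tr}(\mu_jDg_j[h])=0\text{ for all }h\Big\},\\
W_j(h)&=P_j\big(g_j^{[2]}(h)-Dg_j[h]\,G_j\,Dg_j[h]\big)P_j,\\
Q_\Lambda(h)&=\operatorname{Tr}f^{[2]}(h)-\sum\nolimits_j\operatorname{Tr}(\Lambda_jW_j(h)).
\end{aligned}$$
The three conditions are:

- *nondegeneracy* (NDC): $\mathcal Z=0$;
- *strict complementarity* (SCC): $\operatorname{ran}\Lambda_j=\ker g_j(A)$ for all $j$;
- *second order sufficiency* (SOSC): $Q_\Lambda(h)>0$ for all $h\in\mathcal C\setminus\mathcal O$.

Two multipliers differ by an element of $\mathcal Z$. Under NDC the multiplier is unique, so it commutes with every unitary commuting with $A$. It therefore lies in $B^r$.

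We will twice use the following expansion, valid when $g$ is hermitian and $w_0=w(A)$ satisfies $g(A)w_0=0$:
$$\begin{aligned}
\operatorname{Tr}D(w^*gw)[h]&=\operatorname{Tr}(w_0w_0^*Dg[h]),\\
\operatorname{Tr}(w^*gw)^{[2]}(h)&=\operatorname{Tr}(w_0w_0^*g^{[2]}(h))+2\operatorname{Re}\operatorname{Tr}(w_0^*Dg[h]Dw[h])+\operatorname{Tr}(Dw[h]^*g(A)Dw[h]).
\end{aligned}\tag2$$

## 3. A Local-Global Principle for Trace-Positive Polynomials

If $\tau(p)\ge0$ on $\mathcal T_S$, then $p+\varepsilon\in\Theta_S^2$ for all $\varepsilon>0$ [KP16, Proposition 4.2]. Under a local condition we replace the error $\varepsilon$ by one that vanishes at $A$.

**Theorem 3.1.** *Let $S$ be regular, $A$ reduced and feasible, and $p$ hermitian with $\operatorname{Tr}p(A^i)=0$ for all blocks. Assume:*

(G) *$\tau(p)\ge0$ for all $\tau\in\mathcal T_S$;*

(L) *for some $\sigma\in M_S$ with $\sigma(A)=0$, the function $\operatorname{Tr}(p-\sigma)$ has zero gradient and positive semidefinite Hessian at $A$.*

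*Then $p+\varepsilon\Delta\in\Theta^2_S$ for every $\varepsilon>0$.*

Both conditions are necessary for such a $p$ to lie in $\Theta_S^2$: take $\sigma\sim p$.

The use of an order unit in an ideal comes from [BSS12, NT13, Oza16]. We split the separating functional as in Schürmann's Lévy-Khinchin decomposition, see [FGT15]. One of the two parts is a trace that may be infinite, and (G) does not apply to it directly. We deal with this first, by a Følner-type compression argument.

**3.1. From finite to semifinite traces.** Let $\mathcal N$ be a von Neumann algebra with a faithful normal semifinite trace $\operatorname{Tr}_{\mathcal N}$. Let $\mathcal J$ be the ideal of all $x\in\mathcal N$ with $\operatorname{Tr}_{\mathcal N}(x^*x)<\infty$.

**Lemma 3.2.** *Let $S$ be regular, and let $Y\in\mathcal N^n$ be feasible with $\operatorname{Tr}_{\mathcal N}\Delta(Y)<\infty$ and $\ker\Delta(Y)=0$. If a hermitian polynomial $w$ satisfies* (G) *and $w(Y)$ is trace class, then $\operatorname{Tr}_{\mathcal N}w(Y)\ge0$.*

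*Proof.* *Step 1: lifting $B$.* Evaluation at $Y$ maps $I$ into $\mathcal J$, so it induces a $*$-homomorphism $B\to\mathcal N/\mathcal J$. We lift matrix units in the usual way.

If $a=a^*$ and $a^2-a\in\mathcal J$, then the projection $e=1_{[1/2,\infty)}(a)$ satisfies $|e-a|\le2|a^2-a|$, so $e-a\in\mathcal J$. Compressing each time by the complement of the projections already chosen, we lift the diagonal matrix units of $B$ to orthogonal projections.

Let $e_1,e_2,\dots$ be the lifts belonging to one block. Lift the matrix unit $E_{i1}$ to $x_i\in e_i\mathcal Ne_1$, and let $u_i$ be its polar part. From $e_1-x_i^*x_i\in\mathcal J$ we get $e_1-|x_i|\in\mathcal J$, and so $u_i-x_i\in\mathcal J$. The projections $e_1-u_i^*u_i$ therefore have finite trace. So does $e_1-e'$, where $e'=\bigwedge_iu_i^*u_i$. The elements $u_ie'u_j^*$ are matrix units lifting the $E_{ij}$.

We obtain a $*$-homomorphism $\rho:B\to\mathcal N$ with
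$$e_0:=1-\rho(1)\in\mathcal J,\qquad h_i:=Y_i-\rho(A_i)\in\mathcal J.$$

*Step 2: almost invariant projections.* Let $\Gamma$ be the finite group of signed permutation matrices in $B$. It spans $B$ and contains $-1$. For $u\in\Gamma$ put $\tilde u=\rho(u)+e_0$, and let
$$F=e_0+\sum_{u\in\Gamma}\sum_i\tilde u\,h_i^2\,\tilde u^*.$$
This trace class operator dominates $e_0$ and each $h_i^2$. It commutes with all $\tilde u$, hence with $\rho(B)$. On $\ker F$ every polynomial $x$ satisfies $x(Y)=\rho(x(A))$. Thus $\ker F\subseteq\ker\Delta(Y)=0$.

As $\eta\downarrow0$, the projections $e=e_\eta=1_{(\eta^2,\infty)}(F)$ increase to $1$. They satisfy
$$\|(1-e)Y_ie\|=\|(1-e)h_ie\|\le\eta,\qquad\eta^2\operatorname{Tr}_{\mathcal N}e\le\operatorname{Tr}_{\mathcal N}\min(F,\eta^2)\longrightarrow0.\tag3$$

*Step 3: compression.* For each fixed polynomial $x$, evaluated in $e\mathcal Ne$,
$$\|x(eYe)-e\,x(Y)\,e\|=O(\eta^2).$$
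Indeed, insert $e+(1-e)$ between the letters of a word. Every error term contains both a factor $eY_i(1-e)$ and a factor $(1-e)Y_{i'}e$.

In particular $g_j(eYe)\succeq-O(\eta^2)$. Lemma 2.2 gives a feasible tuple in $e\mathcal Ne$ within distance $O(\eta^2)$ of $eYe$. The trace is finite on this corner, so (G) applies and yields
$$\operatorname{Tr}_{\mathcal N}(e\,w(Y)\,e)\ge-O(\eta^2)\operatorname{Tr}_{\mathcal N}e.$$
Now let $\eta\to0$ and use (3). ∎

**3.2. A separation argument.** We need the following theorem [Dix81, Part I, Chapter 6, §2]. Let $\mathfrak A$ be a *Hilbert algebra*. This is a $*$-algebra with an inner product such that $\langle x,y\rangle=\langle y^*,x^*\rangle$ and $\langle xy,z\rangle=\langle y,x^*z\rangle$, the left multiplications $\lambda(x)$ are bounded, and products span a dense subspace. Then $\lambda(\mathfrak A)''$ has a faithful normal semifinite trace that takes the value $\langle x,y\rangle$ at $\lambda(y)^*\lambda(x)$.

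*Proof of Theorem 3.1.* By Lemma 2.3(e), $p-\sigma\sim q$ for a hermitian $q\in I^2$. Let $V$ be the real span of $\sigma$ and the hermitian elements of $I^2$. By Lemma 2.3(b), $\Delta+\sigma$ is an algebraic interior point of the cone $V\cap\Theta^2_S$.

Suppose $p+\varepsilon\Delta\notin\Theta_S^2$. The Hahn-Banach theorem gives a linear functional $\psi$ on $V$, nonnegative on $V\cap\Theta_S^2$, with
$$\psi(\Delta+\sigma)=1,\qquad\psi(\sigma+q+\varepsilon\Delta)\le0.\tag4$$
Extend $\psi$ complex linearly. It vanishes on the sums of commutators in its domain. We shall prove
$$\psi(\sigma+q)\ge0.\tag5$$
Then (4) forces $\psi(\Delta)=0$. By Lemma 2.3(b), $\psi(q)=0$. Hence $\psi(\sigma+q+\varepsilon\Delta)=\psi(\sigma)=1$, contradicting (4).

*Step 1: splitting $\psi$.* Let $H$ be the Hilbert space obtained from $I$ and the form $\langle x,y\rangle=\psi(y^*x)$. Since $\psi(x^*mx)\ge0$ for $m\in M_S$, left multiplication is a $*$-representation of $\mathcal A$ by bounded operators, and it is positive on $M_S$. The involution of $I$ is isometric, so right multiplications are bounded as well.

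Let $H_1$ be the closure of $I^2$ in $H$, and let $H_0=H_1^\perp$. Both subspaces are invariant under the involution and under left and right multiplications. Write $\langle\,,\rangle=\langle\,,\rangle_0+\langle\,,\rangle_1$ accordingly.

Modulo its null space, $(I,\langle\,,\rangle_1)$ is a Hilbert algebra with completion $H_1$. Let $(\mathcal N,\operatorname{Tr}_{\mathcal N})$ be its von Neumann algebra, and let $Y_i$ be left multiplication by $X_i$ on $H_1$. The algebra $I(Y)$ acts nondegenerately and contains $Y_iI(Y)$. Hence $Y_i\in\mathcal N$ and $\ker\Delta(Y)=0$. The tuple $Y$ is feasible, and $\operatorname{Tr}_{\mathcal N}\Delta(Y)<\infty$. For $z\in I^2$ we have
$$\psi(z)=\psi_0(z)+\operatorname{Tr}_{\mathcal N}z(Y),\qquad\text{where }\psi_0(y^*x)=\langle x,y\rangle_0.\tag6$$
In particular $\psi_0(I^3)=0$.

*Step 2: $\psi_0(q)\ge0$.* The space $H_0$ is a quotient of $I/I^2$, and it carries a finite-dimensional $*$-representation of $B\otimes B^{\rm op}$. It therefore embeds isometrically, as a bimodule, into a finite direct sum of copies of $M_k$. By Lemma 2.3(d) there are $h^\alpha\in M_k^n$ with
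$$\langle x,y\rangle_0=\sum_\alpha\operatorname{Tr}\big(Dy[h^\alpha]^*Dx[h^\alpha]\big).$$
Since $\langle x,y\rangle_0=\langle y^*,x^*\rangle_0$, the same formula holds with the adjoint tuples $(h^\alpha)^*$. Averaging the two formulas replaces each $h^\alpha$ by its real and imaginary parts. So we may take all $h^\alpha$ hermitian.

Each summand then equals $\operatorname{Tr}(y^*x)^{[2]}(h^\alpha)$. By (L),
$$\psi_0(q)=\sum_\alpha\operatorname{Tr}q^{[2]}(h^\alpha)=\sum_\alpha\operatorname{Tr}(p-\sigma)^{[2]}(h^\alpha)\ge0.$$

*Step 3: $\psi(\sigma)\ge\operatorname{Tr}_{\mathcal N}\sigma(Y)$.* Take $C>\|\Delta(Y)\|$ and put $a_m=(1-\Delta/C)^m$. Since $1-a_m\in I^2$ and $\sigma\in I$, we have $\sigma-a_m\sigma a_m\in I^3$. Also $a_m\sigma a_m\in V\cap M_S$. So (6) gives
$$\psi(\sigma)\ge\psi(\sigma-a_m\sigma a_m)=\operatorname{Tr}_{\mathcal N}\big(\sigma(Y)^{1/2}(1-a_m(Y)^2)\sigma(Y)^{1/2}\big).$$
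As $\ker\Delta(Y)=0$, the right side increases to $\operatorname{Tr}_{\mathcal N}\sigma(Y)$.

Thus $(\sigma+q)(Y)$ is trace class, and $\psi(\sigma+q)\ge\operatorname{Tr}_{\mathcal N}(\sigma+q)(Y)$. Since $\sigma+q\sim p$, Lemma 3.2 proves (5). ∎

**3.3. Certificates from quadratic growth.**

**Corollary 3.3.** *Let $S$ be regular, and let $A$ be a reduced tuple whose blocks are minimizers of $f$. Suppose that some multiplier $\Lambda\in B^r$ satisfies SCC and SOSC, and that for some $\varepsilon_0>0$,*
$$\tau(f)\ge f_{\min}+\varepsilon_0\tau(\Delta)\qquad(\tau\in\mathcal T_S).\tag7$$
*Then*
$$f-f_{\min}-\varepsilon\Delta\in\Theta^2_S\quad\text{for some }\varepsilon>0.\tag{$\star$}$$

*Proof.* Choose polynomials $l_j,a_j,a_j'$ whose values at $A$ are $\Lambda_j^{1/2},G_j,P_j$. For $t>0$ put
$$w_j=\big(1-(a_j+ta_j')g_j\big)l_j,\qquad\sigma=\sum_jw_j^*g_jw_j.$$
Then $w_j(A)=\Lambda_j^{1/2}$, so $\sigma(A)=0$. Moreover,
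$$Dw_j[h]=-(G_j+tP_j)Dg_j[h]\Lambda_j^{1/2}+P_jDl_j[h].$$
By (2), $\operatorname{Tr}(f-\sigma)$ is critical at $A$, and its quadratic term is
$$Q_\Lambda(h)+2t\sum_j\|P_jDg_j[h]\Lambda_j^{1/2}\|_F^2-2\sum_j\operatorname{Re}\operatorname{Tr}\big(\Lambda_j^{1/2}Dg_j[h]P_jDl_j[h]\big).$$
By SCC the first sum vanishes exactly on $\mathcal C$, and the second sum vanishes there too. By SOSC and compactness of the unit sphere, for large $t$ this form is positive definite on a fixed complement of $\mathcal O$.

The space $\mathcal O$ lies in the kernel of the Hessian of any unitarily invariant function that is critical at $A$. Hence $p=f-f_{\min}-2\varepsilon\Delta$ satisfies (L) for small $\varepsilon>0$. By (7) it also satisfies (G), and Theorem 3.1 gives $(\star)$. ∎

## 4. Flatness and the Randomized Algorithm

The certificate $(\star)$ controls every optimal solution of the dual SDP. Part (ii) below is a tracial form of flat truncation [Nie13]. The end of the proof uses the same positivity argument as [KP16, Theorem 3.1].

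**Proposition 4.1.** *Let $A$ be a reduced tuple of length $\ell$ whose blocks are minimizers of $f$, and assume $(\star)$. There is $s_0$ such that for all $s\ge s_0$:*

(i) *$f-f_{\min}\in\Theta^2_{S,s}$, and both $f^{(s)}_{\Theta^2}$ and the value of $(\mathrm D_s)$ equal $f_{\min}$;*

(ii) *every optimal solution $L$ of $(\mathrm D_s)$ agrees in degrees at most $2s-1$ with a convex combination of the block traces, so its restriction to degree $2t$ is $\delta$-flat for $\ell+\delta\le t<s$;*

(iii) *for every such $L$ and every $R\succ0$, the problem $(\mathrm R_s)$ has a unique solution, which is $\delta$-flat and optimal for $(\mathrm D_s)$.*

*In particular, Algorithm 2 of* [KP16] *finds a $\delta$-flat solution if it is allowed to run up to level $s_0$.*

*Proof.* Take $s_0\ge\delta+\max\{\ell+1,\deg f\}$ so large that the polynomial in $(\star)$ lies in $\Theta^2_{S,s_0}$. Every feasible $L$ then satisfies $L(f)\ge f_{\min}+\varepsilon L(\Delta)$. The real part of a block trace is feasible and has value $f_{\min}$. This proves (i) and shows that every optimal $L$ has $L(\Delta)=0$.

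Let $L$ be any feasible functional with $L(\Delta)=0$. Call $x\in\mathcal A_s$ *null* if $L(x^*x)=0$. In that case $L(yx)=0$ for all $y\in\mathcal A_s$. The $b_a$ are null. If $x$ is null and $\deg x\le s-2$, then $L(x^*X_i^2x)=0$, so $X_ix$ is null.

Hence $wb_a$ is null for $|w|\le s-\ell-2$, and $L(wb_a)=0$ for $|w|\le2s-\ell-2$. By Lemma 2.3(a), $L$ vanishes on $I\cap\mathcal A_{2s-1}$. In these degrees it therefore agrees with a tracial state $\tau$ that factors through $B$. This is (ii).

Write $p\in\mathcal A_s$ as $p_0+x$ with $\deg p_0\le\ell$ and $x\in I$. The cross terms of $p^*p$ lie in $I\cap\mathcal A_{2s-1}$, so
$$L(p^*p)=\tau(p^*p)+L(x^*x)\ge\tau(p^*p).\tag8$$
The complex conjugates of the blocks are minimizers, so by $(\star)$ they annihilate $I$. Thus $I$ is closed under conjugation of coefficients. It follows that $\tau$ is real on all real polynomials, and so it is feasible for $(\mathrm R_s)$.

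Any $L'$ feasible for $(\mathrm R_s)$ has $L'(\Delta)=0$ and determines the same $\tau$. By (8), $H_{L'}\succeq H_\tau$. Since $R\succ0$, the unique solution of $(\mathrm R_s)$ is $\tau$. It is $\delta$-flat because $\ell\le s-\delta$. ∎

## 5. Finite Convergence under Optimality Conditions

**5.1. The main theorem.**

**Theorem 5.1.** *Let $S$ be regular with $M_S$ archimedean. Suppose the traces in $\mathcal T_S$ minimizing $f$ are exactly the convex combinations of the block traces of a reduced feasible tuple $A$. If NDC holds at $A$ and a multiplier satisfies SCC and SOSC, then $(\star)$ holds. Consequently the tracial relaxation scheme converges finitely, and all conclusions of Proposition 4.1 hold.*

By Corollary 3.3, only the growth condition (7) has to be proved. For this we express the optimality conditions through ideals.

Let $\Lambda\in B^r$ be the multiplier, and let $\mathcal A'=\mathbb C\langle X,T_1,\dots,T_r\rangle$ with hermitian $T_j$. The tuple $(A,\Lambda)$ is reduced and generates $B$. Let $I'\subseteq\mathcal A'$ be its ideal. The cyclic derivative $\partial_i$ sends a word to the sum of $u'u$ over its factorizations $uX_iu'$. Let $J\subseteq I'$ be the $*$-ideal generated by
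$$K_i=\partial_i\Big(f-\sum_jT_jg_j\Big),\qquad T_jg_j,\qquad g_jT_j.$$

**Lemma 5.2.** *Under NDC, SCC and SOSC, $I'=J+\mathcal A'I\mathcal A'$ and $I'=J+I'^2$.*

*Proof.* Choose $\lambda_j\in\mathcal A$ with $\lambda_j(A)=\Lambda_j$. The ideal $I'$ is generated by $I$ and the elements $T_j-\lambda_j$. Suppose these elements generate a nonzero $B$-bimodule in $\mathcal A'/(J+\mathcal A'I\mathcal A')$. By Lemma 2.3(c), a bimodule map sends them to matrices $\mu_j$, not all zero.

The generators of $J$ are affine in $T$, and they lie in $I$ when $T=\lambda$. Therefore
$$\mu_jg_j(A)=g_j(A)\mu_j=0,\qquad\sum_j\operatorname{Tr}(\mu_jDg_j[h])=0\quad\text{for all }h.$$
The real and imaginary parts of $\mu$ lie in $\mathcal Z$, contradicting NDC. This proves the first identity.

For the second, by Lemma 2.3(c),(d) it suffices to show that a directional derivative at $(A,\Lambda)$ which annihilates $J$ also annihilates $I'$. As $J$ is $*$-closed, we may assume that the direction $(h,\mu)$ is hermitian. Differentiating $T_jg_j$ gives
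$$\mu_jg_j(A)+\Lambda_jDg_j[h]=0.\tag9$$
Multiplying by $P_j$ on the right and using SCC shows $h\in\mathcal C$. Multiplying by $G_j$ gives $\mu_j(1-P_j)=-\Lambda_jDg_j[h]G_j$. These two facts imply
$$\operatorname{Tr}(\mu_jDg_j[h])=-2\operatorname{Tr}(\Lambda_jDg_j[h]G_jDg_j[h]).$$
Differentiating the $K_i$ and pairing with the $h_i$ now gives
$$0=2\operatorname{Tr}f^{[2]}(h)-2\sum_j\operatorname{Tr}(\Lambda_jg_j^{[2]}(h))-\sum_j\operatorname{Tr}(\mu_jDg_j[h])=2Q_\Lambda(h).$$
By SOSC, $h=[z,A]$ with $z^*=-z$. The direction $([z,A],[z,\Lambda])$ annihilates $I'$, so after subtracting it we may assume $h=0$. Then (9) and the derivatives of the $K_i$ say that $\mu\in\mathcal Z=0$. ∎

*Proof of Theorem 5.1.* Suppose (7) fails for every $\varepsilon_0>0$. For $\nu\in\mathbb N$, let $\tau_\nu$ be an extreme point of $\mathcal T_S$ minimizing $f_\nu=f-\Delta/\nu$. Then $\tau_\nu(f_\nu)<f_{\min}$, so $\tau_\nu(\Delta)>0$. Every cluster point of $(\tau_\nu)$ minimizes $f$, so $\tau_\nu(\Delta)\to0$.

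The GNS tuple $Y=Y^\nu$ of $\tau_\nu$ generates a finite von Neumann algebra $\mathcal N_\nu$. It is a factor, since a nontrivial central projection would split $\tau_\nu$.

*Step 1: multipliers in $\mathcal N_\nu$.* Consider the convex problem of minimizing $\tau_\nu(Df_\nu(Y)[\xi])$ over self-adjoint $\xi\in\mathcal N_\nu^n$ subject to $g_j(Y)+Dg_j(Y)[\xi]\succeq0$. By (1), $v(Y)/c$ is a Slater point: it makes all these operators positive and invertible. For every Slater point $\xi$, the tuple $Y+t\xi$ is feasible for small $t>0$. So the optimal value is $0$.

Lagrange duality gives positive functionals $\omega_j$ on $\mathcal N_\nu$ with
$$\omega_j(g_j(Y))=0,\qquad\tau_\nu(Df_\nu(Y)[\xi])=\sum_j\omega_j(Dg_j(Y)[\xi])\quad\text{for all }\xi.$$
Taking $\xi=v(Y)$ shows that $\sum_j\omega_j(1)$ is bounded independently of $\nu$.

Passing to the normal part of a functional is a positive contractive bimodule map [Tak79, §III.2], so it preserves these relations. The densities $\Lambda_j^\nu\in L^1(\mathcal N_\nu)$ of the normal parts are thus uniformly bounded in $L^1$, and
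$$\Lambda_j^\nu g_j(Y)=g_j(Y)\Lambda_j^\nu=0,\qquad K_i(Y,\Lambda^\nu)=\nu^{-1}(\partial_i\Delta)(Y).$$
For $x\in\mathcal A'$, let $x_\nu=x(Y^\nu,\Lambda^\nu)$, computed in the $*$-algebra of operators affiliated with $\mathcal N_\nu$. Since $\partial_i\Delta\in I$, we conclude:
$$\text{for each }x\in J\text{ there is }x'\in I'\text{ with }x_\nu=\nu^{-1}x'_\nu\text{ for all }\nu.\tag{10}$$

*Step 2: convergence in measure.* Call a sequence $(a_\nu)$ of affiliated operators *tight* if $\sup_\nu\tau_\nu(1_{(t,\infty)}(|a_\nu|))\to0$ as $t\to\infty$. Call it *negligible* if $\tau_\nu(1_{(t,\infty)}(|a_\nu|))\to0$ as $\nu\to\infty$, for each $t>0$. By the singular value inequalities for sums and products [FK86, Lemma 2.5], the tight sequences form a $*$-algebra in which the negligible ones form an ideal.

The $L^1$ bound shows that $(x_\nu)$ is tight for every $x\in\mathcal A'$. It is negligible for $x\in I$ because $\tau_\nu(\Delta)\to0$, and for $x\in J$ by (10). By the first identity of Lemma 5.2, it is negligible for every $x\in I'$.

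*Step 3: a Nakayama argument.* Let $b$ be a finite column of generators of $I'$ as a left ideal. By the second identity of Lemma 5.2, there is a square matrix $U$ over $I'$ such that $b-Ub$ has entries in $J$. By (10) there is a matrix $U'$ over $\mathcal A'$ with
$$b_\nu=E_\nu b_\nu,\qquad E_\nu=U_\nu+\nu^{-1}U'_\nu.$$
The sequence $(E_\nu)$ is negligible. Since $E_\nu$ is the identity on the range of $b_\nu$, the range projection of $b_\nu$ meets $1_{[0,1/2]}(|E_\nu|)$ trivially. Its trace is therefore at most that of $1_{(1/2,\infty)}(|E_\nu|)$, which tends to $0$. The support projection $e_\nu\in\mathcal N_\nu$ of $b_\nu^*b_\nu$ is equivalent to this range projection, so $\tau_\nu(e_\nu)\to0$.

The entries of $bX_i$ lie in $I'$, so $b_\nu Y_i(1-e_\nu)=0$. Hence $e_\nu$ commutes with every $Y_i$. As $\mathcal N_\nu$ is a factor, $e_\nu=0$ for large $\nu$. Then $\Delta(Y^\nu)=0$, contradicting $\tau_\nu(\Delta)>0$. ∎

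**5.2. Regularity cannot be dropped.** Nie's theorem needs no constraint qualification away from the minimizers. Its verbatim tracial analog is false. The weighted shift below is modeled on the representations of quantum spheres [Pod87].

**Example 5.3.** In three variables $X,Y,Z$ put
$$V=XY-2YX,\qquad r_1=2XV-VX,\qquad r_2=V^*V-X^4,$$
$$g=Z-r_1^*r_1-r_2^*r_2-\tfrac1{10}V^*ZV.$$
Let $f=Z+X^2+Y^2-4X^5$ and
$$S=\{g,\ 1-X^2,\ 1-Y^2,\ 1-Z^2,\ 1-X-Z,\ (1-X)(1-2X)\}.$$
Then $M_S$ is archimedean. We claim that evaluation at $A=0$ is the only minimizing trace, that NDC, SCC, SOSC and (7) hold, and that nevertheless $f^{(s)}_{\Theta^2}<f_{\min}=0$ for all $s\ge3$.

At a feasible tuple, $\|V\|\le3$ and $Z\succeq V^*ZV/10$. Iterating gives $Z\succeq0$, and then $1-X-Z\succeq0$ gives $\ker(X-1)\subseteq\ker Z$. If $Z\xi=0$, then $g\succeq0$ forces $r_1\xi=r_2\xi=ZV\xi=0$. Hence $4^jV$ maps $\ker Z\cap\ker(X-2^{-j})$ isometrically into $\ker Z\cap\ker(X-2^{-j-1})$.

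These spaces are mutually orthogonal, so in a finite von Neumann algebra $\ker(X-1)=0$. The last constraint then gives $X\preceq\frac12$, whence $f\succeq\frac12(X^2+Y^2+Z^2)$. This proves uniqueness and (7). At $0$ only $g$ is active. Its linear part is $Z$, the multiplier is $1$, and $Q_\Lambda(h)=h_X^2+h_Y^2$ on $\mathcal C=\{h_Z=0\}$. So all three optimality conditions hold.

Now define a trace class tuple $\Xi$ on $\ell^2(\mathbb N_0)$ by
$$Xe_j=2^{-j}e_j,\qquad Ye_j=y_je_{j+1}+y_{j-1}e_{j-1},\qquad Z=0,$$
where $y_j=\frac23 2^{-j}$ for $j\ge0$ and $y_{-1}=0$. Here $\|Y\|\le1$ and $Ve_j=-4^{-j}e_{j+1}$. So $g(\Xi)=0$ and $\Xi$ is feasible. The functional $\psi(p)=\operatorname{Tr}(p(\Xi)-p(0))$ is tracial, and
$$\psi(f)=\tfrac43+\tfrac{32}{27}-\tfrac{128}{31}<0.$$

Fix $s$ and put $L(p)=p(0)+\epsilon\psi(p)$. Clearly $L(p^*gp)=0$. Let $\gamma\in S\cup\{1\}$ with $\gamma\ne g$, and let $p=\alpha+x$ be real with $x(0)=0$. Then
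$$L(p^*\gamma p)=\alpha^2(1+\epsilon\psi(\gamma))+2\epsilon\alpha\psi(\gamma x)+\epsilon\psi(x^*\gamma x).$$
If $\psi(x^*\gamma x)=0$, then $(\gamma x)(\Xi)=0$. So $\psi(\gamma x)^2\le C\psi(x^*\gamma x)$ on the finite-dimensional space of such $x$ of degree at most $s$. It follows that $L(p^*\gamma p)\ge\alpha^2(1+\epsilon\psi(\gamma)-\epsilon C)\ge0$ for small $\epsilon>0$. Thus $L$ is feasible for $(\mathrm D_s)$, and $f^{(s)}_{\Theta^2}\le L(f)<0$.

## 6. Generic Objective Functions

The experiments in [KP16, §6.2] use random objectives. In this section we show that for almost every objective, one minimizer of small length is enough.

Call a reduced tuple *basic* if it is a single block equivalent to its complex conjugate, or if it is equivalent to $A^1\oplus\overline{A^1}$ with two inequivalent blocks. Every real symmetric minimizer has a basic direct summand over $\mathbb C$. This summand has no greater length, and its blocks are minimizers. The ideal of a basic tuple is closed under conjugation, so we choose the $b_a$ real.

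**Theorem 6.1.** *Let $S$ be the nc ball, the nc polydisc or a TV screen, and let $d\ge\delta$. For Lebesgue almost every $f\in\operatorname{Sym}\mathbb R\langle X\rangle_{2d}$ the following holds. If $f_{\min}$ is attained at a tuple of real symmetric matrices of length at most $d-\delta$, then $(\star)$ and all conclusions of Proposition 4.1 hold for a basic summand $A$ of this tuple.*

*The same is true for every regular $S$ with $M_S$ archimedean, provided NDC holds at $A$.*

NDC can fail on the ball, so we use Corollary 3.3 in place of Theorem 5.1. Its hypotheses are supplied by two lemmas.

**Lemma 6.2.** *For almost every $f\in\operatorname{Sym}\mathbb R\langle X\rangle_{2d}$, condition (7) holds for each basic tuple $A$ of length less than $d$ whose blocks are minimizers.*

*Proof.* The function $f\mapsto f_{\min}$ is concave. Where it is differentiable, all minimizing traces have the same restriction to $\operatorname{Sym}\mathbb R\langle X\rangle_{2d}$, namely the gradient $y(f)$. Let $H(f)$ be the real symmetric Hankel matrix of $y(f)$. Let $\Delta_f$ be the polynomial whose Gram matrix is the orthogonal projection $\Pi(f)$ onto $\ker H(f)$. All minimizing traces vanish at $\Delta_f$.

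For $A$ as in the statement, the $b_a$ lie in $\ker H(f)$, so $\Delta_f$ dominates a positive multiple of $\Delta_A$. It thus suffices to show that the following Borel set of differentiability points is null:
$$\mathcal B=\{f\mid(f-\varepsilon\Delta_f)_{\min}<f_{\min}\text{ for all }\varepsilon>0\}.$$

By Alexandrov's theorem [RW98, Theorem 13.51], the bounded map $y$ is differentiable almost everywhere relative to its domain. Hence almost every $f$ satisfies, for some $m\in\mathbb N$, both of the following:

- $\|H(f')-H(f)\|\le m\|f'-f\|$ for all differentiability points $f'$;
- the nonzero eigenvalues of $H(f)$ are at least $1/m$.

On the Borel set given by a fixed $m$, the map $f\mapsto\Delta_f$ is Lipschitz. Indeed, $\|(1-\Pi(f))\Pi(f')\|\le m\|H(f)-H(f')\|$, and likewise with $f$ and $f'$ exchanged.

If $\mathcal B$ is not null, it therefore contains a compact set $\mathcal K$ of positive measure on which $\Delta_f$ is Lipschitz. For all small $t>0$ the map $\Phi_t(f)=f+t\Delta_f$ is bi-Lipschitz on $\mathcal K$, so $\Phi_t(\mathcal K)$ has positive measure.

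These sets are pairwise disjoint. To see this, note that $\Phi_t(f)$ has the same minimizing traces as $f$. If $\Phi_t(f)=\Phi_{t'}(f')$ with $t<t'$, then $\Delta_f=\Delta_{f'}$ and $f_{\min}=f'_{\min}$. But $f'=f-(t'-t)\Delta_f$, contradicting $f\in\mathcal B$. Uncountably many disjoint compact sets cannot all have positive measure, so $\mathcal B$ is null. ∎

For the next proof we recall Yuan's lemma [Yua90]: if the maximum of two real quadratic forms is everywhere nonnegative, then some convex combination of them is positive semidefinite.

**Lemma 6.3.** *Let $S$ be regular, and let the basic tuple $A$ minimize $\operatorname{Tr}f$ among feasible hermitian tuples of its size. Suppose NDC holds at $A$, or $S=\{1-\sum_iX_i^{2m}\}$. Then some multiplier $\Lambda\in B^r$ has $Q_\Lambda\ge0$ on $\mathcal C$.*

*Proof.* We first recall the standard second order necessary condition. Let $h\in\mathcal C$. Suppose a hermitian tuple $\xi$ makes each $P_jDg_j[\xi]P_j+W_j(h)$ positive definite on $\ker g_j(A)$. By Schur complements, $A+th+t^2\xi$ is feasible for small $|t|$, so $\operatorname{Tr}Df[\xi]+\operatorname{Tr}f^{[2]}(h)\ge0$. Large multiples of $v(A)$ are such $\xi$. SDP duality then shows that the convex set $\mathcal M$ of multipliers is nonempty and compact, and
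$$\max_{\Lambda\in\mathcal M}Q_\Lambda(h)\ge0\qquad(h\in\mathcal C).\tag{11}$$
This settles the case of NDC.

Let $S=\{1-\sum_iX_i^{2m}\}$. Each $\mu\in\mathcal Z$ satisfies $\sum_{a+b=2m-1}A_i^a\mu A_i^b=0$. For real $x,y$, the sum $\sum_{a+b=2m-1}x^ay^b$ vanishes only if $x=-y$. Diagonalizing $A_i$ therefore gives $A_i\mu=-\mu A_i$.

If $A$ has one block, Schur's lemma gives $\dim\mathcal Z\le1$. So $\mathcal M$ is a segment, and Yuan's lemma applies to (11).

Now let $A=A^1\oplus\overline{A^1}$. Let $\gamma_\theta$ be conjugation by $\operatorname{diag}(e^{i\theta},1)$. Let $\iota$ be complex conjugation followed by the exchange of the two blocks. Each of these maps $\gamma$ fixes $A$, preserves $\mathcal C,\mathcal Z,\mathcal M$, and satisfies $Q_{\gamma\Lambda}(\gamma h)=Q_\Lambda(h)$. By averaging, the set $\mathcal M^0\subseteq B$ of multipliers fixed by all of them is nonempty. Decompose
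$$\mathcal C=\mathcal C_{\rm d}^+\oplus\mathcal C_{\rm d}^-\oplus\mathcal C_{\rm o}^+\oplus\mathcal C_{\rm o}^-$$
into block diagonal and off-diagonal parts on which $\iota=\pm1$. The summands are $Q_\Lambda$-orthogonal for $\Lambda\in\mathcal M^0$. Since $-A^1$ cannot be equivalent to both blocks, there are two cases.

*Case 1: $\mathcal Z$ consists of off-diagonal matrices.* Then $\mathcal M^0=\{\Lambda^0\}$, and $\Lambda^0=\frac12(\Lambda+\gamma_\pi\Lambda)$ for all $\Lambda\in\mathcal M$. If $\gamma_\pi h=\pm h$, this gives $Q_\Lambda(h)=Q_{\Lambda^0}(h)$. By (11), $Q_{\Lambda^0}\ge0$ on each summand, hence on $\mathcal C$.

*Case 2: $\mathcal Z$ consists of block diagonal matrices.* The $\iota$-eigenspaces $\mathcal Z^\pm$ have dimension at most one. So $\mathcal M^0$ is a segment, and each multiplier has the form $\Lambda^0+\mu$ with $\Lambda^0\in\mathcal M^0$ and $\mu\in\mathcal Z^-$. The form $\operatorname{Tr}(\mu W_1(\cdot))$ changes sign under $\iota$, so it vanishes on eigenvectors of $\iota$.

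Take $h^+\in\mathcal C_{\rm d}^+\oplus\mathcal C_{\rm o}^+$ and $h^-\in\mathcal C_{\rm o}^-$. Since $\iota$ transposes the upper right block, $\gamma_\theta h^-\in\mathcal C_{\rm o}^-$. The function $\theta\mapsto\operatorname{Tr}(\mu W_1(h^++\gamma_\theta h^-))$ thus changes sign under $\theta\mapsto\theta+\pi$. It vanishes at some $\theta$, simultaneously for all $\mu\in\mathcal Z^-$. For this $\theta$,
$$Q_{\Lambda^0+\mu}(h^++\gamma_\theta h^-)=Q_{\Lambda^0}(h^++h^-).$$
By (11) and Yuan's lemma, some $\Lambda^0\in\mathcal M^0$ has $Q_{\Lambda^0}\ge0$ on the three summands involved. On the remaining summand, $Q_{\Lambda^0}(\operatorname{diag}(a,-\bar a))=Q_{\Lambda^0}(\operatorname{diag}(a,\bar a))\ge0$. ∎

*Proof of Theorem 6.1.* For the polydisc we may replace $S$ by $\{1\pm X_i\}_i$. This changes neither $\delta$ nor $M_S$, because
$$2(1\pm x)=(1\pm x)^2+(1-x^2),\qquad2(1-x^2)=(1-x)^2(1+x)+(1+x)^2(1-x).$$
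For these linear constraints NDC always holds, as $\ker(1+A_i)\perp\ker(1-A_i)$. So in every case one of the alternatives in Lemma 6.3 is available.

Let $\mathcal B_k$ be the set of $f\in\operatorname{Sym}\mathbb R\langle X\rangle_{2d}$ for which some basic tuple $A$ of size $k$ and length at most $d-\delta$ satisfies the hypotheses of Lemma 6.3, but has no multiplier in $B^r$ with SCC and SOSC. By the Tarski-Seidenberg theorem, $\mathcal B_k$ is semialgebraic. We show that it has empty interior.

Let $f\in\mathcal B_k$, with such a tuple $A$. Each $P_j$ is a real polynomial in $g_j(A)$, so $P_j=w_j(A)$ for a real polynomial $w_j$ of degree at most $d-\delta$. For $t>0$ put
$$f_t=f+t\Big(\Delta+\sum_jw_j^*g_jw_j\Big)\in\operatorname{Sym}\mathbb R\langle X\rangle_{2d}.$$
Every feasible $k\times k$ tuple minimizing $\operatorname{Tr}f_t$ annihilates $I$. If it is reduced, it is therefore equivalent to $A$.

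Let $\Lambda$ be given by Lemma 6.3. By (2), $(\Lambda_j+tP_j)_j$ is a multiplier for $f_t$ at $A$, and it satisfies SCC. On $\mathcal C$ its quadratic form is
$$Q_\Lambda(h)+t\operatorname{Tr}\Delta^{[2]}(h)+t\sum_j\big\|g_j(A)^{1/2}Dw_j[h]+G_j^{1/2}Dg_j[h]P_j\big\|_F^2,$$
which is positive off $\mathcal O$. Hence $f_t\notin\mathcal B_k$ for all $t>0$.

So each $\mathcal B_k$ is null. Outside their union and the null set of Lemma 6.2, Corollary 3.3 gives $(\star)$. ∎

**Remark 6.4.** Suppose an optimal solution of some $(\mathrm D_s)$ has a $\delta$-flat restriction to degree $2d$. The flat extension theorem [BK12, Theorem 3.18] and the extraction in [KP16, Proposition 6.1] then produce a real symmetric minimizer of length at most $d-\delta$. So on the ball, polydisc and TV screens, for almost every $f$, the hypothesis of Theorem 6.1 is necessary and sufficient for such a solution to exist.

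**Remark 6.5.** For these sets and $n\ge2$, the hypothesis holds on a set of positive measure with an irreducible minimizer of any prescribed size $k$, once $d$ is large.

To see this, let $\mathcal U$ be the nonempty open set of strictly feasible real symmetric tuples that generate $M_k$ and have length at most $d-\delta$. By Lemma 2.3(d), the gradients at $A\in\mathcal U$ of the functions $\operatorname{Tr}p$, $p\in\operatorname{Sym}\mathbb R\langle X\rangle_{2d}$, fill the normal space of the orthogonal orbit. So the pairs $(A,p)$ with $\operatorname{Tr}p$ critical at $A$ form a vector bundle over $\mathcal U$.

By Lemma 2.3(b),(e), every $p$ near $\Delta_A$ in the fiber over $A$ is minimized at $A$, with Hessian definite modulo $\mathcal O$. By Fubini's theorem, the pairs with these two properties have positive measure in the bundle. The projection $(A,p)\mapsto p$ is a submersion at each of them, so their image is not null.

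## 7. Concluding Remarks

For regular archimedean constraints and finitely many matrix minimizers, the classical optimality conditions at one matrix size make the tracial scheme exact. They also make the randomization step of [KP16] succeed at all high levels, for every positive definite weight. Without regularity, a semifinite trace can obstruct exactness, as Example 5.3 shows.

Two questions remain open here. Our separation argument gives no bound on the level $s_0$. We also do not know whether the restriction on the length of the minimizer can be removed from Theorem 6.1.
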